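\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\ball}[2]{\operatorname{ball}(#1;#2)}
\newcommand{\nb}[1]{\|#1\|_\beta}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
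\allowdisplaybreaks

\begin{document}

\title{On the number of steps to finite convergence of the overrelaxed
Douglas--Rachford algorithm: the exact exponent for two convex sets
and exponential growth for three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine how long the Douglas--Rachford algorithm with relaxation parameter
$\lambda\in\left]1/2,1\right]$ can run before it reaches an \emph{exactly}
feasible point. The sets are arbitrary closed convex sets with a common interior
point, the dimension is unrestricted, and $\kappa$ is the natural condition number.
For two sets, the worst-case number of steps is
$\kappa^{\pi/\arcsin(2\lambda-1)}$, up to logarithmic factors.
For three or more sets, it lies between $e^{c\kappa}$ and $e^{C\kappa\log\kappa}$.
Polyhedra attain both lower bounds.
\end{abstract}

\section{Introduction}

The Douglas--Rachford algorithm (DRA) \cite{DR56,LM79} sometimes solves a
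feasibility problem exactly after finitely many steps. When it does, one would
like to know how many steps are needed. In this paper,
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space and $A_1,\dots,A_M$ are closed convex subsets of $X$,}}
\end{equation}
where $M\geq2$, and we seek a point in $A_1\cap\dots\cap A_M$ by iterating
\begin{equation}\label{e:DRA}
\boxed{x_{n+1}=(1-\lambda)x_n+\lambda R_{A_M}\cdots R_{A_1}x_n.}
\end{equation}
Here $R_A:=2P_A-\Id$, and $P_A$ is the projector onto $A$. For $M=2$, the choice
$\lambda=1/2$ gives the classical DRA, larger values give its overrelaxed form
\cite{EB92}, and $\lambda=1$ gives the Peaceman--Rachford algorithm. Operators of
this kind with $M\geq3$ appear in \cite{ACG19,CM16}. For $\lambda=1$, they give a
cyclic version of the reflection method of Motzkin and Schoenberg \cite{MS54}.

For two convex sets in a Euclidean space, Slater's condition implies linear
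convergence of the DRA \cite{Pha16}. Building on Spingarn's work \cite{Spi85},
Bauschke, Dao, Noll, and Phan \cite{BDNP16} showed that the convergence is finite
for an affine subspace and a polyhedron, and for a hyperplane and an epigraph.
Bauschke and Dao \cite{BD17} added many configurations involving halfspaces, balls,
and locally identical sets. They counted the steps for a line and a cone in the
plane, and they asked what happens for two polyhedra or two balls. Dao, Dressler,
Liao, and Roshchina \cite{DDLR23} extended the uniform bound to two planar cones.
For finite convergence under smoothness assumptions see \cite{LFP16}, and for
modified versions of the DRA in which one set is a cone see \cite{MX16}.
Other methods that terminate on general convex problems have been designed by
choosing step lengths, relaxations, or perturbations suitably; see
\cite{BT26,BWWX15,BBILS24,GBH26,KRZ22}. We know of no published bound, upper or
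lower, on the worst-case termination time of \eqref{e:DRA} for general convex sets.

\emph{Our aim is to find the order of growth of this time for every
$\lambda\in\left]1/2,1\right]$.}
We measure the difficulty of an instance by a number $\kappa\geq2$ such that
\begin{equation}\label{e:kappa}
\boxed{\ball{z}{r}\subseteq A_1\cap\dots\cap A_M
\quad\text{and}\quad\|x_0-z\|\leq\kappa r
\quad\text{for some $z\in X$ and $r>0$.}}
\end{equation}
The algorithm has no knowledge of $z$, $r$, or $\kappa$. Let $N_M(\kappa)$ be the
least $n$ such that $x_n\in A_1\cap\dots\cap A_M$ for \emph{all} spaces, sets, and
starting points satisfying \eqref{e:kappa}, or $+\infty$ if there is no such $n$.
The sequence is constant from its first feasible term on, and $N_M$ is
nondecreasing. Unless stated otherwise,
\begin{equation}
\boxed{\tfrac12<\lambda\leq1,\qquad \nu:=2\lambda-1,\qquad
\alpha:=\frac{\pi}{\arcsin\nu}.}
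\end{equation}
We prove the following for all large $\kappa$.
\begin{itemize}
\item[\bf R1] For two sets, $N_2(\kappa)\leq C(\kappa\log^{44}\kappa)^\alpha$
(Theorem~\ref{t:two}).
\item[\bf R2] The exponent is exact: $N_2(\kappa)\geq c\kappa^\alpha$
(Theorem~\ref{t:lowtwo}).
\item[\bf R3] For $M\geq3$ sets,
$e^{c\kappa}\leq N_M(\kappa)\leq e^{C\kappa\log\kappa}$
(Theorems~\ref{t:many} and~\ref{t:lowthree}).
\end{itemize}
Thus the worst case for two sets is $\kappa^{2+o(1)}$ steps when $\lambda=1$ and
$\kappa^{6+o(1)}$ steps when $\lambda=3/4$. The exponent tends to infinity as
$\lambda\downarrow1/2$. At $\lambda=1/2$ there is no bound, even for two discs
(Example~\ref{ex:discs}).

The exponent arises as follows. We take averages of iterates at well separated
times, rescale them, and measure the resulting list in a norm defined by a
fractional sum of order $\beta$. Up to small errors, one reflection shrinks this
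norm by a factor of at most $\Theta$, where
$\Theta^2=(1+\sin\frac{\pi\beta}2)/(1-\sin\frac{\pi\beta}2)$. A step that lands
very near the limit requires the two reflections together to shrink it by the
factor $(1+\nu)/(1-\nu)$. The two factors agree when $2/\beta=\alpha$.

Section~\ref{s:aux} introduces the norm, and Section~\ref{s:peaks} selects the
times and the averages. The upper bounds are in Sections~\ref{s:two}
and~\ref{s:many}, the lower bounds are in Section~\ref{s:low}, and
Section~\ref{s:open} collects some questions.
Averaging projection inequalities along the sequence is an idea from
\cite{Spi85,BDNP16}. Weighting them by a causal kernel is in the spirit of the
Zames--Falb multipliers \cite{ZF68}, and our kernel comes from discrete fractional
calculus \cite{Lub86}. Reconstructing sets from a prescribed trajectory is standard
in performance estimation \cite{THG17}.

We use the notation of \cite{BC11}. In particular, $\ball{z}{r}$ is a closed ball
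and $\NN=\{0,1,\dots\}$. The imaginary unit is $\ii$. The positive constants $c$ and
$C$, and the meaning of ``large $\kappa$'', depend only on $\lambda$ and $M$.

\section{Auxiliary results}\label{s:aux}

\begin{fact}[Projections and reflections]\label{f:proj}
Let $A\subseteq X$ be nonempty, closed, and convex. Then $p=P_Ax$ if and only if
$p\in A$ and $\scal{y-p}{x-p}\leq0$ for all $y\in A$. Moreover, $R_A$ is nonexpansive.
\end{fact}
\begin{proof}
See \cite[Theorem~3.14 and Corollary~4.10]{BC11}.
\end{proof}

Let $(x_n)_{n\in\NN}$ satisfy \eqref{e:DRA} and \eqref{e:kappa}. Set $x_n^0:=x_n$ and
$x_n^j:=R_{A_j}x_n^{j-1}$ for $1\leq j\leq M$, and define
\begin{equation}\label{e:pg}
p_n^j:=\frac{x_n^{j-1}+x_n^j}2,\qquad
g_n^j:=\frac{x_n^{j-1}-x_n^j}2,\qquad
\ell_n:=\sum_{j=1}^M\|g_n^j\|,\qquad
L_n:=\sum_{k\geq n}\ell_k.
\end{equation}
Then $p_n^j=P_{A_j}x_n^{j-1}$ and $x_{n+1}=x_n-2\lambda\sum_jg_n^j$. By
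Fact~\ref{f:proj},
\begin{equation}\label{e:normal}
\scal{p_m^j}{g_n^j}\leq\scal{p_n^j}{g_n^j}\quad\text{for all $m$, $n$, and $j$.}
\end{equation}

\begin{lemma}[Basic estimates]\label{l:basic}
We have $L_0<+\infty$, and $(x_n)_{n\in\NN}$ converges to a point in
$A_1\cap\dots\cap A_M$. Translate this point to $0$. Then the following hold:
\begin{enumerate}
\item $\|x_{n+1}\|\leq\|x_n\|$, $\|x_n^j\|\leq\|x_n\|\leq2L_n$,
$\|x_n^j-x_n\|\leq2\ell_n$, and $\scal{p_m^j}{g_n^j}\leq2L_n^2$.
\item $\|x_n\|^2\leq8\ell_nL_n$.
\item $L_{n+1}\leq e^{-1/(8\kappa^2)}L_n$.
\item There is $d\in X$ with $\|d\|\leq1$ such that $\scal{x_n}{d}\geq L_n/(2\kappa)$
for all $n\geq n_0:=\lceil8\kappa^2\log(2\kappa^2)\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\in X$ we have $\|x_n^{j-1}-y\|^2-\|x_n^j-y\|^2=4\scal{p_n^j-y}{g_n^j}$.
Convexity of $\|\cdot\|^2$ gives
\begin{equation}\label{e:fejer}
4\lambda\sum_j\scal{p_n^j-y}{g_n^j}\leq\|x_n-y\|^2-\|x_{n+1}-y\|^2.
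\end{equation}
Since $\ball zr\subseteq A_j$, Fact~\ref{f:proj} yields
\begin{equation}\label{e:slater}
\scal{p_n^j-z}{g_n^j}\geq r\|g_n^j\|.
\end{equation}
Taking $y=z$, we see that $\|x_n-z\|\leq\kappa r$ and $L_0<+\infty$. Hence
$(x_n)_{n\in\NN}$ converges. Its limit is also that of each $(p_n^j)_{n\in\NN}$,
so it is feasible. From now on the limit is $0$. Thus $\|z\|\leq\kappa r$ and
\begin{equation}\label{e:tail}
x_n=2\lambda\sum_{k\geq n}\sum_jg_k^j.
\end{equation}

(i): Use nonexpansiveness, \eqref{e:tail}, and \eqref{e:normal}.

(ii): We have $\|x_n-p_n^j\|\leq2\ell_n$. By \eqref{e:tail}, \eqref{e:normal}, and
\eqref{e:fejer} with $y=0$,
\[
\frac{\|x_n\|^2}{2\lambda}=\sum_{k\geq n}\sum_j\scal{x_n}{g_k^j}
\leq\sum_{k\geq n}\sum_j\scal{p_k^j}{g_k^j}+2\ell_nL_n
\leq\frac{\|x_n\|^2}{4\lambda}+2\ell_nL_n.
\]

(iii): By \eqref{e:fejer} and \eqref{e:slater},
$4\lambda rL_n\leq\|x_n-z\|^2-\|z\|^2\leq2\kappa r\|x_n\|$. Hence
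$L_0\leq\kappa^2r/2$ and $L_n\leq\kappa\|x_n\|$. Now (ii) gives
$L_n\leq8\kappa^2\ell_n$, and $L_{n+1}=L_n-\ell_n$.

(iv): For $k\geq n_0$ we get $L_k\leq r/4$, so $\|p_k^j\|\leq r/2$. With
$d:=-z/(\kappa r)$, inequality \eqref{e:slater} gives
$\scal{g_k^j}{d}\geq\|g_k^j\|/(2\kappa)$. Apply \eqref{e:tail}.
\end{proof}

Next, let $0<\beta<1$, let $K\geq1$ be an integer, and write
$(1-w)^{-\beta}=\sum_{l\geq0}k_lw^l$, so that $k_0=1$ and all $k_l>0$.
For $u,v\in X^K$, set
\[
[u,v]:=\frac1W\sum_{1\leq i\leq l\leq K}k_{l-i}\scal{u_i}{v_l},
\quad\text{where}\quad W:=\sum_{1\leq i\leq l\leq K}k_{l-i},
\]
and let $\{u,v\}:=\frac12([u,v]-[v,u])$ be the skew part of this form. We also set
\[
\omega:=\frac KW,\qquad\tau:=\tan\frac{\pi\beta}2,\qquad
\Theta:=\tau+\sqrt{1+\tau^2}
=\left(\frac{1+\sin(\pi\beta/2)}{1-\sin(\pi\beta/2)}\right)^{1/2}.
\]

\begin{lemma}[The fractional form]\label{l:form}
The following hold for $u,v\in X^K$:
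\begin{enumerate}
\item $\omega\leq2K^{-\beta}$.
\item $[u,u]\geq0$, and the Hilbert seminorm $\nb u:=[u,u]^{1/2}$ satisfies
$|\{u,v\}|\leq\tau\nb u\nb v$.
\item $\min_i\scal{u_i}{d}\leq\nb u\leq\max_i\|u_i\|$ whenever $\|d\|\leq1$.
\item If $\varepsilon\geq0$ and $\scal{u_i+v_i}{u_l-v_l}\leq\varepsilon$ for all $i<l$, then
\begin{equation}\label{e:star}
\nb u^2-\nb v^2-2\{u,v\}\leq\frac1W\sum_i\big(\|u_i\|^2-\|v_i\|^2\big)+\varepsilon.
\end{equation}
If in addition $\max_i\|u_i\|\leq B$, then
\begin{equation}\label{e:chain}
\nb u\leq\Theta\nb v+\sqrt{\omega B^2+\varepsilon}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i): $W$ is the coefficient of $w^{K-1}$ in $(1-w)^{-\beta-2}$. By Bernoulli's inequality,
\[
W=\prod_{l=1}^{K-1}\Big(1+\frac1l\Big)\Big(1+\frac\beta{l+1}\Big)
\geq K\Big(\frac{K+1}2\Big)^\beta.
\]

(ii): The function $k(t):=(1-e^{\ii t})^{-\beta}$ is integrable on $[0,2\pi]$.
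Its Fourier coefficients are $k_l$ for $l\geq0$ and $0$ for $l<0$. Since
$\re(1-e^{\ii t})\geq0$, we have $|\im k|\leq\tau\re k$. In the complexification
of $X$, put $\hat u(t):=\sum_le^{\ii lt}u_l$. Then
$2\pi W[u,v]=\int k\scal{\hat u}{\hat v}$ and
$2\pi W[v,u]=\int\bar k\scal{\hat u}{\hat v}$. Hence
\[
2\pi W[u,u]=\int(\re k)\|\hat u\|^2\quad\text{and}\quad
2\pi W|\{u,v\}|\leq\tau\int(\re k)\|\hat u\|\|\hat v\|.
\]
Now use the Cauchy--Schwarz inequality.

(iii): The weights in $[\cdot,\cdot]$ are positive and sum to $1$. This gives the
upper bound. For the lower bound, apply Cauchy--Schwarz for the symmetric part of
the form to $u$ and $(d,\dots,d)$.

(iv): The left side of \eqref{e:star} equals $[u+v,u-v]$. Separate its diagonal
terms from the others to get \eqref{e:star}. By (ii),
$\nb u^2-2\tau\nb u\nb v-\nb v^2\leq\omega B^2+\varepsilon$, and solving for
$\nb u$ gives \eqref{e:chain}.
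\end{proof}

\section{Drops and peaks}\label{s:peaks}

We discard the first $n_0$ terms of the sequence and renumber the others. Then
Lemma~\ref{l:basic}(i)--(iv) hold for all $n\in\NN$. In this section,
\begin{equation}
\boxed{\text{$Q\geq\max\{1000,\log^2\kappa\}$ is an integer and $\varepsilon:=8e^{-Q}$.}}
\end{equation}
The decay of $L_n$ may be very irregular. We show that a long sequence
nevertheless has many places at which the decay looks alike.

\begin{definition}
An index $m$ is a \emph{drop} if $L_m>0$ and $L_{m+1}\leq e^{-Q}L_m$.
A \emph{rate} is a number $s\in[1/(8\kappa^2),Q]$. Given a rate $s$, set
$h:=\lceil Q^3/s\rceil$, so that $Q^3\leq hs\leq2Q^3$.
An index $m\geq2Qh$ is an \emph{$s$-peak} if $L_m>0$ and
\begin{equation}\label{e:peak}
e^{sn}L_{m+n}\leq eL_m\quad\text{for all integers $n$ with $|n|\leq2Qh$.}
\end{equation}
An \emph{$s$-family} is a finite set of $s$-peaks whose mutual distances are at least $3Qh$.
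\end{definition}

\begin{lemma}[Covering the time axis]\label{l:cover}
Suppose that there are at most $K_0$ drops and that, for every rate $s$, every
$s$-family has at most $sK_0$ members. Then the original sequence reaches a
feasible point in at most $Q^{29}(\kappa^2+K_0)$ steps.
\end{lemma}
\begin{proof}
Suppose that $L_N>0$, and let $f$ be the piecewise linear interpolant of
$-\log L_n$ on $[0,N]$. Its slopes are at least $1/(8\kappa^2)$. Set
\[
F:=Q^9,\qquad T_j:=Q^8(1+1/F)^j,\qquad s_j:=F/T_j,
\]
and let $J$ be the least index with $s_J\leq1/(8\kappa^2)$. Since
$\log(8\kappa^2Q)\leq Q/4$, we have $1\leq J\leq Q^{10}$ and $n_0\leq3Q\kappa^2$.
The numbers $s_0,\dots,s_{J-1}$ are rates.

Fix an integer $n\in[0,N-24F^2\kappa^2]$, and put $t_0:=n$ and $t_{j+1}:=t_j+T_j$.
For $1\leq j\leq J$,
\begin{equation}\label{e:reach}
t_{j+1}-n\leq(F+1)T_j\leq2F^2/s_{j-1}\leq16F^2\kappa^2.
\end{equation}
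The inequality $f(t_{j+1})-f(t_j)\geq F$ holds for $j=J$. Let $j$ be the least
index for which it holds.

\emph{Case 1:} $j=0$. Then there is a drop in $[n,n+Q^8[$.

\emph{Case 2:} $j\geq1$. Put $s:=s_{j-1}$, $w:=2Qh$, and
$\varphi(t):=f(t)-f(t_j)-s(t-t_j)$. Then
\[
sw\leq4Q^4,\qquad T_j\geq T_{j-1}\geq Q^5w/4,\qquad
\varphi(t_{j-1})\geq0,\qquad\varphi(t_{j+1})\geq-1.
\]
As in Ekeland's principle \cite{Eke74}, let $m$ minimize
$G(t):=\varphi(t)+|t-t_j|/w$ over the integers in
$I:=[t_{j-1},t_{j+1}+w]\subseteq[0,N]$. We have
$G(\lfloor t_j\rfloor)\leq Q+1$. Since $f$ is increasing,
\[
G\geq-1-4Q^4+(Q^5/4-1)>Q+1
\quad\text{on}\quad[t_{j-1},t_{j-1}+w]\cup[t_{j+1},t_{j+1}+w].
\]
Hence $[m-w,m+w]\subseteq I$. Minimality gives $\varphi(m+k)\geq\varphi(m)-1$ for
all integers $k$ with $|k|\leq w$. So $m$ is an $s$-peak, and $|m-n|\leq2F^2/s$ by
\eqref{e:reach}.

At most $Q^8K_0$ integers $n$ fall under Case~1. For each
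$s\in\{s_0,\dots,s_{J-1}\}$, choose a maximal $s$-family. Every $n$ that falls under
Case~2 with this $s$ is within $2F^2/s+3Qh\leq3F^2/s$ of a member of the family.
There are thus at most $(7F^2/s)\,sK_0$ such $n$. Altogether,
$N\leq24Q^{18}\kappa^2+8Q^{28}K_0$. Since $L_n=0$ implies $x_n=0$, adding $n_0+1$
to this bound proves the claim.
\end{proof}

\begin{definition}
Let $1-1/\lambda\leq\theta\leq1-1/(9\kappa^2)$. A \emph{$\theta$-array of length $K$}
consists of $u^0,\dots,u^M,v\in X^K$ such that $u^M=\theta u^0+(1-\theta)v$ and
\begin{equation}\label{e:array}
\scal{u_i^{j-1}+u_i^j}{u_l^{j-1}-u_l^j}\leq\varepsilon
\quad\text{for all $i<l$ and $1\leq j\leq M$.}
\end{equation}
Note that $|\theta|<1$.
\end{definition}

\begin{example}[The array of drops]\label{ex:drops}
Let $m_1<\dots<m_K$ be drops. Then $u_i^j:=x_{m_i}^j/L_{m_i}$ and
$v_i:=x_{m_i+1}/L_{m_i}$ form a $\theta$-array with $\theta=1-1/\lambda$, and
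\[
\scal{u_i^0}{d}\geq\frac1{2\kappa},\qquad\|u_i^j\|\leq2,\qquad
\|u_i^j-u_i^0\|\leq2,\qquad\|v_i\|\leq2e^{-Q}.
\]
\end{example}
\begin{proof}
Use \eqref{e:DRA} and Lemma~\ref{l:basic}(i)\&(iv). The left side of
\eqref{e:array} is at most $8L_{m_l}/L_{m_i}\leq8e^{-Q}$.
\end{proof}

To obtain arrays from peaks, we average. Fix a rate $s$, and set
\[
\rho:=e^{-s},\qquad\theta:=1-\frac{1-\rho}\lambda,\qquad
\chi:=\frac{\rho}{h(1-\rho)}\leq\frac1{hs}\leq Q^{-3}.
\]
Then $1-\theta\geq1-\rho\geq1/(9\kappa^2)$. Let $\xi_1,\dots,\xi_Q$ be independent
and uniformly distributed on $\{0,\dots,h-1\}$. For $0\leq k\leq Q$, let $\cM_k$
be the set of distributions of $a+\xi_1+\dots+\xi_k$, where $a$ is an integer in
$[-Qh,(Q-k)h]$. All of them are supported in $[-Qh,Qh]$. For such a distribution
$\mu$, an $s$-peak $m$, and a sequence $y$ of vectors or numbers, define
\[
\cS_m^\mu y:=\frac1{L_m}\sum_n\mu(n)e^{sn}y_{m+n}.
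\]
We write $x$, $x^j$, $p^j$, $g^j$, $\ell$, and $L$ for the sequences of
Section~\ref{s:aux}, and $y^+:=(y_{n+1})_{n\in\NN}$.

\begin{lemma}[Averaging around a peak]\label{l:avg}
Let $m$ be an $s$-peak, and let $\mu\in\cM_k$. Then the following hold:
\begin{enumerate}
\item $\cS_m^\mu L\leq e$, $\|\cS_m^\mu x^j\|\leq2\cS_m^\mu L$, and
$\scal{\cS_m^\mu x}{d}\geq\cS_m^\mu L/(2\kappa)$.
\item $\|\cS_m^\mu x^j\|\leq21\sqrt s$.
\item If $k\geq1$, there are $\mu',\mu''\in\cM_{k-1}$, independent of $m$, such
that for every sequence $y$,
\begin{align}
\cS_m^\mu y^+&=\rho\,\cS_m^\mu y
+(1-\rho)\chi\big(\cS_m^{\mu'}y-\cS_m^{\mu''}y\big),\label{e:shift}\\
\cS_m^\mu x^M&=\theta\,\cS_m^\mu x
+(1-\theta)\chi\big(\cS_m^{\mu'}x-\cS_m^{\mu''}x\big).\label{e:eigen}
\end{align}
\item There is $\mu_*\in\cM_Q$, independent of $m$, such that
$\cS_m^{\mu_*}L\geq1/(9Q^4)$.
\item If $\tilde m\geq m+3Qh$ is an $s$-peak and $\tilde\mu\in\cM_0\cup\dots\cup\cM_Q$, then
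$\scal{\cS_m^\mu p^j}{\cS_{\tilde m}^{\tilde\mu}g^j}\leq15e^{-Q^4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b:=\lceil1/s\rceil$. Then $b\leq h$ and $s(b-1)<1$.

(i): Use \eqref{e:peak} and Lemma~\ref{l:basic}(i)\&(iv).

(ii): Let $|n|\leq Qh$. Sum Lemma~\ref{l:basic}(ii) over the $b$ indices ending at
$m+n$. As the norms of the iterates are nonincreasing, this and \eqref{e:peak} give
\[
b\|x_{m+n}\|^2\leq8L_{m+n-b+1}^2\leq8e^{4-2sn}L_m^2.
\]
It remains to note that $8e^4<21^2$ and $1/b\leq s$.

(iii): Let $\mu$ be the distribution of $a+\xi_1+\dots+\xi_k$. Let $\mu''$ be that
of $a+\xi_1+\dots+\xi_{k-1}$, and let $\mu':=\mu''(\cdot-h)$. Then
$\mu(\cdot-1)-\mu=(\mu'-\mu'')/h$, which gives \eqref{e:shift}. Since
$x^M=\theta x+(x^+-\rho x)/\lambda$, we obtain \eqref{e:eigen}.

(iv): The set $\{0,\dots,Qh-1\}$ is a union of $\lceil Qh/b\rceil\leq3Q^4$ runs of
$b$ consecutive integers. One of them contains $\xi_1+\dots+\xi_Q$ with probability
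at least $1/(3Q^4)$. Choose $a\in[-Qh,0]$ so as to move this run to
$\{1-b,\dots,0\}$. There we have $e^{sn}L_{m+n}/L_m\geq1/e$.

(v): Let $|n|,|\tilde n|\leq Qh$ and $l:=\tilde m+\tilde n\geq m+2Qh$. By
Lemma~\ref{l:basic}(i), $\scal{p_{m+n}^j}{g_l^j}\leq2L_l^2$. By \eqref{e:peak},
\[
\frac{e^{s\tilde n}L_l}{L_{\tilde m}}\leq e\quad\text{and}\quad
\frac{e^{sn}L_l}{L_m}\leq\frac{e^{sQh}L_{m+2Qh}}{L_m}\leq e^{1-sQh}\leq e^{1-Q^4}.
\]
Multiply these bounds, and average over $n$ and $\tilde n$.
\end{proof}

\section{The case of two sets}\label{s:two}

\begin{lemma}\label{l:coercive}
Suppose that $M=2$, that $Q>2/\nu$, and that $\sin(\pi\beta/2)=\nu-2/Q$.
Let $u^0,u^1,u^2,v$ be a $\theta$-array all of whose entries have norm at most $B$.
Set $D:=\omega B^2+\varepsilon/(1-\theta)$. Then
\[
\nb{u^0}\leq3Q^2\big(\sqrt D+\nb v\big).
\]
\end{lemma}
\begin{proof}
We have $1+\tau^2\leq\Theta^2=(1+\nu-2/Q)/(1-\nu+2/Q)\leq Q$. Set
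\[
\theta_0:=\frac{1-\nu+1/Q}{1+\nu}\geq\frac1{2Q},
\]
and note that $\theta\geq1-1/\lambda=-(1-\nu)/(1+\nu)\geq-\theta_0$.

\emph{Case 1:} $\theta\leq\theta_0$. Then
$|\theta|\Theta^2\leq(1-\nu+1/Q)/(1-\nu+2/Q)\leq1-1/Q$. Since
$\omega B^2+\varepsilon\leq2D$, two applications of \eqref{e:chain} give
\[
\nb{u^0}\leq\Theta^2\nb{u^2}+(1+\Theta)\sqrt{2D}
\leq(1-1/Q)\nb{u^0}+2Q\nb v+3\sqrt{QD}.
\]
The claim follows.

\emph{Case 2:} $\theta>\theta_0$. Multiply \eqref{e:star} for $(u^0,u^1)$ by
$\theta$, and add \eqref{e:star} for $(u^1,u^2)$. The terms involving
$\{u^0,u^1\}$ cancel, because
$\theta\{u^0,u^1\}+\{u^1,u^2\}=(1-\theta)\{u^1,v\}$. Every Hilbert seminorm
$|\cdot|$ on $X^K$ satisfies
\[
\theta|u^0|^2+(1-\theta)|u^1|^2-|u^2|^2
=(1-\theta)\big(\theta|u^0-v|^2+|u^1|^2-|v|^2\big).
\]
Using this identity on both sides and dividing by $1-\theta$, we get
\[
\theta\nb{u^0-v}^2+\nb{u^1}^2-\nb v^2-2\{u^1,v\}
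\leq5\omega B^2+\frac{2\varepsilon}{1-\theta}\leq5D.
\]
By Lemma~\ref{l:form}(ii), $\nb{u^1}^2-2\{u^1,v\}\geq-\tau^2\nb v^2$. Therefore
$\nb{u^0-v}^2\leq2Q(5D+Q\nb v^2)$, which again implies the claim.
\end{proof}

\begin{theorem}[Polynomial bound for two sets]\label{t:two}
For large $\kappa$, we have $N_2(\kappa)\leq C(\kappa\log^{44}\kappa)^\alpha$.
\end{theorem}
\begin{proof}
Take $Q:=\lceil\log^2\kappa\rceil$ and $\beta$ as in Lemma~\ref{l:coercive}. Then
$2^{-Q}$ and $\varepsilon$ tend to $0$ faster than any power of $1/\kappa$, and
$\sqrt D\leq B\sqrt\omega+3\kappa\sqrt\varepsilon$. We verify the hypotheses of
Lemma~\ref{l:cover} with
\[
K_0:=(\kappa Q^7)^{2/\beta}.
\]

Consider $K\geq1$ drops. Example~\ref{ex:drops}, Lemma~\ref{l:form}(iii), and
Lemma~\ref{l:coercive} with $B=2$ give
\[
\frac1{2\kappa}\leq\nb{u^0}\leq3Q^2\big(2\sqrt\omega+3\kappa\sqrt\varepsilon+2e^{-Q}\big).
\]
For large $\kappa$, it follows that $K^\beta\leq2/\omega\leq C\kappa^2Q^4$, and so
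$K\leq K_0$.

Now let $m_1<\dots<m_K$ be an $s$-family. For $\mu\in\cM_k$, set
$u^j[\mu]:=(\cS_{m_i}^\mu x^j)_{1\leq i\leq K}$, and let
\[
\Phi_k:=\max_{\mu\in\cM_k}\nb{u^0[\mu]}.
\]
By Lemma~\ref{l:avg}(i)\&(iv) and Lemma~\ref{l:form}(iii), we have $\Phi_0\leq6$
and $\Phi_Q\geq1/(18\kappa Q^4)$. Let $k\geq1$ and $\mu\in\cM_k$. By
Lemma~\ref{l:avg}(iii)\&(v), the vectors $u^j[\mu]$ and
$v:=\chi(u^0[\mu']-u^0[\mu''])$ form a $\theta$-array. By Lemma~\ref{l:avg}(ii), its
entries have norm at most $B:=21\sqrt s$. Since $\nb v\leq2Q^{-3}\Phi_{k-1}$,
Lemma~\ref{l:coercive} yields
\[
\Phi_k\leq3Q^2\sqrt D+\tfrac12\Phi_{k-1}.
\]
Iterating this inequality, we obtain
\[
\frac1{18\kappa Q^4}\leq\Phi_Q
\leq6Q^2\big(21\sqrt{s\omega}+3\kappa\sqrt\varepsilon\big)+6\cdot2^{-Q}.
\]
For large $\kappa$, it follows that
$K^\beta\leq2/\omega\leq Cs\kappa^2Q^{12}\leq(s/Q)(\kappa Q^7)^2$. Since
$s/Q\leq1$ and $\beta<1$, we get $K\leq sK_0$.

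Lemma~\ref{l:cover} now gives $N_2(\kappa)\leq2Q^{29}K_0$. As $\arcsin$ is
H\"older continuous with exponent $1/2$, we have
$2/\beta\leq\alpha+CQ^{-1/2}\leq\alpha+C/\log\kappa$. Hence
$K_0\leq C(\kappa Q^7)^\alpha$. Finally, $29+7\alpha\leq22\alpha$ because $\alpha\geq2$.
\end{proof}

\section{When there are three or more sets}\label{s:many}

The cancellation in Case~2 of Lemma~\ref{l:coercive} is special to two sets. In
general, the skew terms add up to the signed area of a polygon. We control this
area by taking $\beta$ of order $1/\kappa$.

\begin{theorem}[Upper bound for $M$ sets]\label{t:many}
For large $\kappa$, we have $N_M(\kappa)\leq e^{C\kappa\log\kappa}$.
\end{theorem}
\begin{proof}
Take $Q:=\lceil\kappa^2\rceil$ and $\eta:=\kappa^{-3}$, and define $\beta$ by
$\tau=\nu/(200M\kappa)$.

\emph{Step 1:} Any $K$ drops, and any $s$-family with $K$ members, give rise to a
$\theta$-array of length $K$ such that
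\begin{equation}\label{e:good}
\scal{u_i^0}{d}\geq\frac1{2\kappa},\qquad\|u_i^j\|\leq2,\qquad
\|u_i^j-u_i^0\|\leq4(1-\theta),\qquad\|v_i\|\leq\eta.
\end{equation}
For drops, this is Example~\ref{ex:drops}. For the $i$th member $m$ of an
$s$-family, put $\Lambda_k:=\max_{\mu\in\cM_k}\cS_m^\mu L$. Each element of $\cM_k$
is a convex combination of elements of $\cM_{k-1}$. Thus Lemma~\ref{l:avg}(i)\&(iv) give
\[
e\geq\Lambda_0\geq\dots\geq\Lambda_Q\geq1/(9Q^4)>2^{-Q}e.
\]
Hence $\Lambda_{k-1}\leq2\Lambda_k$ for some $k\geq1$. Let $\mu\in\cM_k$ attain
$\Lambda_k$, and set
\[
u_i^j:=\cS_m^\mu x^j/\Lambda_k,\qquad
v_i:=\chi\big(\cS_m^{\mu'}x-\cS_m^{\mu''}x\big)/\Lambda_k.
\]
Here $k$ and $\mu$ depend on $i$. These vectors form a $\theta$-array by
Lemma~\ref{l:avg}(iii)\&(v), since $60(9Q^4)^2e^{-Q^4}\leq\varepsilon$.
Lemma~\ref{l:avg}(i) gives the first two inequalities in \eqref{e:good}, as well as
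$\|v_i\|\leq8Q^{-3}\leq\eta$. The third follows from \eqref{e:shift} with $y=L$:
\[
\|\cS_m^\mu(x^j-x)\|\leq2\cS_m^\mu(L-L^+)
\leq2(1-\rho)(\Lambda_k+\chi\Lambda_{k-1})\leq4(1-\theta)\Lambda_k.
\]

\emph{Step 2:} Every $\theta$-array with \eqref{e:good} satisfies $K^\beta<\kappa^7$.
Suppose not. For large $\kappa$, we then have $4\omega+\varepsilon\leq\eta^2$.
Put $a:=\nb{u^0}\geq1/(2\kappa)$ and $\gamma:=1-\theta$. Since
$\Theta^M\leq(1+2\tau)^M\leq2$ and $\nb{u^M}\leq|\theta|a+\gamma\eta$, repeated use
of \eqref{e:chain} gives
\[
\nb{u^j}\leq2\big(a+(M+2)\eta\big)\leq4a.
\]
Hence $w^j:=u^j-u^0$ satisfies $\nb{w^j}\leq\min\{5a,4\gamma\}$, and
\[
\sum_{j=1}^M\{u^{j-1},u^j\}=\gamma\{u^0,v\}+\sum_{j=1}^M\{w^{j-1},w^j\}
\leq\gamma a\eta+20M\tau\gamma a.
\]
Summing \eqref{e:star} over the pairs $(u^{j-1},u^j)$, we find that
\[
a^2-(|\theta|a+\gamma\eta)^2\leq2\gamma a\eta+40M\tau\gamma a+M\eta^2.
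\]
Now $1-\theta^2\geq\nu\gamma$ and $1/(9\kappa^2)\leq\gamma\leq2$. Dividing by
$\gamma a$ gives
\[
\frac\nu{2\kappa}\leq\nu a
\leq40M\tau+4\eta+\Big(\gamma+\frac M\gamma\Big)\frac{\eta^2}a
\leq\frac\nu{5\kappa}+\frac C{\kappa^3},
\]
which is false for large $\kappa$.

By Steps 1 and 2, Lemma~\ref{l:cover} applies with $K_0:=8\kappa^{2+7/\beta}$.
Since $1/\beta\leq C\kappa$, the theorem follows.
\end{proof}

\section{Long trajectories}\label{s:low}

We first prescribe the iterates and then construct the sets.

\begin{lemma}[Realizing a trajectory]\label{l:realize}
Let $x_n^j$, for $0\leq n\leq N$ and $0\leq j\leq M$, be vectors in a real Hilbert
space such that $x_{n+1}^0=(1-\lambda)x_n^0+\lambda x_n^M$ for $n<N$. Define $p_n^j$
and $g_n^j$ by \eqref{e:pg}. Suppose that $d$ is a unit vector, that $\delta>0$,
and that for all $m$, $n$, and $j$,
\begin{equation}\label{e:realize}
\max\{0,\scal{p_m^j}{g_n^j}\}\leq\scal{p_n^j}{g_n^j},\qquad
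\scal{g_n^j}{d}\geq\delta\|g_n^j\|,\qquad g_n^1\neq0.
\end{equation}
Then $N_M(\kappa)>N$ whenever $\kappa\geq(1+\|x_0^0\|)/\delta$, and this is witnessed
by polyhedra in a Euclidean space.
\end{lemma}
\begin{proof}
In the span of $d$ and the $x_n^j$, let $A_j$ be the set of all $x$ such that
$\scal{x-p_n^j}{g_n^j}\leq0$ for $0\leq n\leq N$. By \eqref{e:realize}, $A_j$
contains every $p_m^j$ and also $\ball{-d}{\delta}$. Fact~\ref{f:proj} gives
$P_{A_j}x_n^{j-1}=p_n^j$. So the points $x_n^0$ are generated by \eqref{e:DRA}, and
none of them lies in $A_1$.
\end{proof}

Both constructions use a random variable $\xi\geq0$ that has the gamma distribution
with shape $\beta>0$ and scale $\eta>0$. Recall that
\begin{equation}\label{e:gamma}
\EE e^{-w\xi}=(1+\eta w)^{-\beta}\ \ \text{for }\re w\geq0,\qquad
\EE\xi=\beta\eta,\qquad\EE\xi^2=\beta(1+\beta)\eta^2.
\end{equation}
Let $\mathcal L$ be the space of square integrable complex functions of $\xi$, with
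$(f\mid g):=\EE f\bar g$. We regard a complex Hilbert space as a real one with
$\scal fg:=\re(f\mid g)$.

\begin{theorem}[Lower bound for two polyhedra]\label{t:lowtwo}
For large $\kappa$, we have $N_2(\kappa)\geq c\kappa^\alpha$.
\end{theorem}
\begin{proof}
Let $N\geq1$, $\beta:=2/\alpha\in\left]0,1\right]$, and $\eta:=1$. Set
$t:=\sqrt{(1-\nu)/(1+\nu)}$, $\zeta:=\ii t$, and $\psi:=\arccos\nu=(1-\beta)\pi/2$. Then
\begin{equation}\label{e:zeta}
\zeta^2=1-1/\lambda\quad\text{and}\quad
(1+\zeta)\overline{(1-\zeta)}=(1+t^2)e^{\ii\psi}.
\end{equation}
Consider the real symmetric matrix, indexed by $0\leq m,n\leq N+1$, with
off-diagonal entries $-|m-n|^{-1-\beta}/\nu$ and diagonal entries
$\sigma:=(2/\nu)\sum_{k\geq1}k^{-1-\beta}$. It is diagonally dominant, so it is the
Gram matrix of some $f_0,\dots,f_{N+1}\in\mathbb C^{N+2}$. Put
\[
y_n:=(e^{-\ii n\xi},f_n)\in\mathcal L\times\mathbb C^{N+2}.
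\]
Then $\|y_n\|^2=1+\sigma$, so $\re\big(e^{\ii\psi}(y_n\mid y_n)\big)=\nu(1+\sigma)>0$.
For $k:=n-m>0$, \eqref{e:gamma} gives
\begin{equation}\label{e:obtuse}
\re\big(e^{\ii\psi}(y_m\mid y_n)\big)
=(1+k^2)^{-\beta/2}\sin\big(\beta\arctan(1/k)\big)-k^{-1-\beta}<0.
\end{equation}

The vector $d_0:=\big((1+4N)^{\beta/2}e^{-2N\xi},0\big)$ has norm $1$, and
\[
(y_n\mid d_0)=(1+4N)^{\beta/2}(1+2N+\ii n)^{-\beta}.
\]
For $0\leq n\leq N$, this number has modulus at least $(1+4N)^{-\beta/2}$ and
argument in $[-\pi/6,0]$. Choose a unimodular multiple $d$ of $d_0$ for which the
numbers $(1-\zeta)(y_n\mid d)$ have arguments in $[-\pi/3,-\pi/6]$. After
multiplication by $\ii$, their arguments lie in $[\pi/6,\pi/3]$. So for
$g=(1-\zeta)y_n$ and for $g=\zeta(1-\zeta)y_n$,
\begin{equation}\label{e:margin}
\scal gd\geq2\delta\|g\|,\quad\text{where}\quad
\delta:=\frac{(1+4N)^{-\beta/2}}{4\sqrt{1+\sigma}}.
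\end{equation}

For $\rho>0$, put $x_n^0:=\rho^ny_n$ for $0\leq n\leq N+1$, and
\[
x_n^1:=\zeta x_n^0+x_{n+1}^0/\lambda,\qquad
x_n^2:=\zeta^2x_n^0+x_{n+1}^0/\lambda\qquad\text{for }0\leq n\leq N.
\]
By \eqref{e:zeta}, $x_{n+1}^0=(1-\lambda)x_n^0+\lambda x_n^2$. As $\rho\downarrow0$,
\[
2\rho^{-n}p_n^j\to\zeta^{j-1}(1+\zeta)y_n\quad\text{and}\quad
2\rho^{-n}g_n^j\to\zeta^{j-1}(1-\zeta)y_n,
\]
where $\zeta^0:=1$. If $\lambda=1$, then $g_n^2=0$, and there is nothing to check for
$j=2$. In all other cases, \eqref{e:zeta} and \eqref{e:obtuse} show that
$\rho^{-m-n}\scal{p_m^j}{g_n^j}$ has a finite limit, which is negative for $m<n$ and
positive for $m=n$. For $m>n$, we have $\rho^{m+n}=o(\rho^{2n})$. Together with
\eqref{e:margin}, this proves \eqref{e:realize} for small $\rho$.
Lemma~\ref{l:realize} gives $N_2(\kappa)>N$ whenever $\kappa\geq CN^{\beta/2}$, and
$\beta/2=1/\alpha$.
\end{proof}

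In the preceding example, each step nearly reaches the origin. In the next one,
progress is slow: each reflection turns the iterate by about a third of a full turn.

\begin{theorem}[Lower bound for three polyhedra]\label{t:lowthree}
For $M\geq3$ and large $\kappa$, we have $N_M(\kappa)\geq e^{c\kappa}$.
\end{theorem}
\begin{proof}
Taking $A_j=X$ for $j>3$, we may assume that $M=3$. Let $\Gamma\geq24$ be an absolute
constant, to be fixed below. Set
\[
t:=1-\frac{15}\kappa,\quad a:=1-t^2,\quad b:=\sqrt3\,t,\quad
\rho=e^{-\gamma}:=1-\lambda+\lambda t^3,\quad
\beta:=\Gamma a,\quad\eta:=\frac{2\gamma}{\Gamma b}.
\]
For large $\kappa$, we have $t\geq0.9$ and $\beta,\gamma,\eta\leq1$. By \eqref{e:gamma},
\begin{equation}\label{e:moments}
b\,\EE\xi=2a\gamma\quad\text{and}\quad\EE\xi^2\leq8a\gamma^2/\Gamma.
\end{equation}
Let $N:=\lfloor e^{1/\beta}\rfloor$, and define
\[
\zeta_1=\zeta_2:=te^{-2\pi\ii/3},\qquad
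\zeta_3:=\frac{\rho e^{\ii\xi}-1+\lambda}{\lambda\zeta_1^2},\qquad
x_n^j:=\rho^n\big(\zeta_1\cdots\zeta_j\,e^{\ii n\xi},\,t^j\big)\in\mathcal L\times\RR.
\]
Then $x_{n+1}^0=(1-\lambda)x_n^0+\lambda x_n^3$. Since $|\zeta_j|\leq4$, the last two
conditions in \eqref{e:realize} hold with $d:=(0,1)$ and $\delta:=(1-t)/6$. Moreover,
$(1+\|x_0^0\|)/\delta=6(1+\sqrt2)/(1-t)\leq\kappa$.

Expanding the inner product gives
$4\scal{p_m^j}{g_n^j}=\rho^{m+n}t^{2j-2}F_j(n-m)$, where
\[
F_j(k):=a+\EE\big[(1-|\zeta_j|^2)\cos k\xi+2(\im\zeta_j)\sin k\xi\big].
\]
It therefore remains to show that
\begin{equation}\label{e:goal}
F_j(0)>0\quad\text{and}\quad F_j(k)\leq e^{-\gamma k}F_j(0)
\quad\text{for all integers $k\leq N$.}
\end{equation}
Below, all constants implied by $O(\cdot)$ are absolute and independent of $\Gamma$.
We have $\zeta_3=\zeta_1$ at $\xi=0$, and
$|\rho e^{\ii\xi}-1+\lambda|^2=\lambda^2t^6+2\rho(1-\lambda)(1-\cos\xi)$.
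Hence, for all $j$ and all $\xi\geq0$,
\begin{equation}\label{e:expand}
1-|\zeta_j|^2=a+O(\xi^2)\quad\text{and}\quad2\im\zeta_j=-b+O(\xi).
\end{equation}

\emph{Case 1:} $\gamma k\leq12$. We use $|\zeta_j|\leq4$, \eqref{e:expand},
$|\cos y-1|\leq y^2$, $|\sin y-y|\leq y^2$, and $|k|\leq k^2$. They give
\[
F_j(0)=2a+O(\EE\xi^2)\quad\text{and}\quad
F_j(k)-F_j(0)=-bk\,\EE\xi+O(k^2\EE\xi^2).
\]
By \eqref{e:moments}, $F_j(k)=(1-\gamma k)F_j(0)+O(a\gamma^2k^2/\Gamma)$. Fix $\Gamma$
so large that $F_j(0)\geq a$ and that this error is at most $a\gamma^2k^2/14$.
Since $e^{-y}\geq1-y+y^2/14$ for all $y\leq12$, we obtain \eqref{e:goal} in this case.

\emph{Case 2:} $12/\gamma<k\leq N$. Then
$(1+k^2\eta^2)^{-\beta/2}\geq(2N^2)^{-\beta/2}\geq1/4$. By \eqref{e:gamma},
\[
b\,\EE\sin k\xi=b(1+k^2\eta^2)^{-\beta/2}\sin(\beta\arctan k\eta)
\geq\frac{b\beta}8\min\{k\eta,1\}=\frac a8\min\{2\gamma k,\Gamma b\}\geq3a.
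\]
Now \eqref{e:expand} and \eqref{e:moments} give $F_j(k)\leq2a-3a+O(a\gamma)$, which
is negative for large $\kappa$.

This proves \eqref{e:goal}. By Lemma~\ref{l:realize},
$N_3(\kappa)\geq N+1\geq e^{1/\beta}\geq e^{\kappa/(30\Gamma)}$.
\end{proof}

Finally, we show why $\lambda=1/2$ has to be excluded. The example also bears on the
question about two balls in \cite{BD17}.

\begin{example}[Two discs]\label{ex:discs}
Let $X=\RR^2$, $A=\ball{(0,-1)}1$, and $B=\ball{(-1,0)}1$, so that
$\inte(A\cap B)\neq\varnothing$. Then some sequence generated by
$T:=\frac12(\Id+R_BR_A)$ never enters $A$.
\end{example}
\begin{proof}
For small $t_0>0$, let $S$ consist of the points $x=(s,t)$ with $0<t\leq t_0$ and
$q:=s/t\in[2/3,3/2]$. Then $S\cap A=\varnothing$. For $x\in S$, up to terms $O(t^3)$,
\[
x-P_Ax=(st,\,t+s^2/2),\quad R_Ax=(s-2st,\,-t-s^2),\quad
R_Ax-P_BR_Ax=(s-2st+t^2/2,\,-st).
\]
Therefore $Tx=t^2(q-1/2,\,q-q^2/2)+O(t^3)$. If $t_0$ is small, both coordinates of
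$Tx$ lie in $\left]0,t_0\right]$. Their ratio is close to $3/8$ when $q=2/3$, and
close to $8/3$ when $q=3/2$. So every path in $S$ that joins the sides $q=2/3$ and
$q=3/2$ has a subpath whose image under $T$ is again such a path. Starting from the
segment $t=t_0$, we get nested compact segments $I_n$ with $T^nI_n\subseteq S$.
Take $x_0\in\bigcap_nI_n$.
\end{proof}

\begin{remark}
For $0<\lambda<1/2$, finite convergence already fails for a halfspace $A$ and $B=X$.
If $\inte A\neq\varnothing$, our hypothesis $\inte(A\cap B)\neq\varnothing$ is
equivalent to the Slater condition $A\cap\inte B\neq\varnothing$ of \cite{BD17}.
The latter alone does not suffice when $\lambda>1/2$: for $A=\{0\}$ and $B=X$, we get
$x_n=(1-2\lambda)^nx_0$.
\end{remark}

\section{Open problems}\label{s:open}

The following questions remain.
\begin{itemize}
\item[\bf P1] Can the logarithms be removed from Theorems~\ref{t:two} and~\ref{t:many}?
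\item[\bf P2] The polyhedra in Section~\ref{s:low} lie in spaces whose dimension is of
the order of the number of steps. What is the worst case in a fixed dimension?
\item[\bf P3] For three or more sets, does reflecting in a random order give an
expected number of steps that is polynomial in $\kappa$?
\end{itemize}

\end{document}
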